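\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fD}{\mathfrak D}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Error Exponents of Noiseless Kernel-based\\ Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Shi showed that, under a fourth-moment condition, noiseless functional linear regression can be learned at any prescribed polynomial rate once the kernel is smooth enough, even for slopes outside the kernel space. We determine the fastest convergence their assumptions allow. If the kernel eigenvalues decay like $q^k$, the kurtosis is at most $\kappa\ge3$ and the source exponent is $\theta\le1/2$, then the $N$-th root of the mini-max expected prediction risk tends to
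\[
\max\Big\{\big(1-\tfrac1\kappa\big)^{2\theta},\ 1-\tfrac3\kappa\big(1-q^{2\theta}\big)\Big\}.
\]
Regularized least squares attains this limit with a data-driven penalty that uses neither $\theta$ nor $q$. We also find the exact exponent when the covariance is known, and that of the best deterministically tuned divide-and-conquer estimator for every number of blocks. With one block, the three exponents agree in the well-specified case $\theta=1/2$. Under misspecification all three can differ.
\end{abstract}

\section{Introduction}\label{sec:intro}

Functional linear regression predicts a scalar $Y$ from a random curve $X\in\cL^2(\cT)$. We study its noiseless version
\begin{equation}\label{model}
Y=\int_{\cT}\beta_0(t)X(t)\,dt=\langle X,\beta_0\rangle,\qquad \beta_0\in\cL^2(\cT).
\end{equation}
An estimator $\hat\beta$ is computed from a sample $S=\{(X_i,Y_i)\}_{i=1}^N$ of independent copies of $(X,Y)$. Its excess prediction risk is $\cE(\hat\beta)=\EE_X\langle X,\hat\beta-\beta_0\rangle^2$. Given a reproducing kernel Hilbert space $\mathcal H_K$, the regularized least squares (RLS) estimator \cite{YC,CY} is
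\begin{equation}\label{rls}
\hat\beta_{S,\lambda}=\operatorname*{argmin}_{\beta\in\mathcal H_K}\Big\{\frac1N\sum_{i=1}^N\big(Y_i-\langle X_i,\beta\rangle\big)^2+\lambda\|\beta\|_K^2\Big\}.
\end{equation}
Its divide-and-conquer version splits $S$ into blocks $S_1,\dots,S_m$ of size $n=N/m$ and returns $\overline\beta_{S,\lambda}=\frac1m\sum_j\hat\beta_{S_j,\lambda}$.

Liu and Shi \cite{LS} analyzed these estimators under a kurtosis bound on $X$ and a source condition of order $\theta\in(0,1/2]$. The range $\theta<1/2$ permits $\beta_0\notin\mathcal H_K$ and is called misspecified. For noisy responses they proved matching upper and lower rates. For model \eqref{model}, their Theorem~5 gives polynomial rates whose exponent grows without bound with the smoothness of the kernel, and there is no accompanying lower bound. For an analytic kernel the theorem says that the error is eventually smaller than every power of $1/N$. It leaves open how small the error can be, whether smoothing the kernel keeps helping, and whether these estimators are then optimal.

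We answer these questions. Suppose the eigenvalues of the kernel satisfy $\rho_k^{1/k}\to q\in[0,1)$, let $\kappa\ge3$ be the kurtosis bound, and put
\begin{equation}\label{r}
\omega=1-\frac1\kappa,\qquad r(s)=\max\Big\{\omega,\ 1-\frac3\kappa(1-q^s)\Big\},\quad s>0.
\end{equation}
The $N$-th root of the best worst-case expected risk has the following limits.
\begin{center}
\begin{tabular}{ll}
\toprule
Estimators allowed & Limit\\
\midrule
all, covariance known & $r(2\theta)$\\
all, covariance unknown & $\max\{\omega^{2\theta},r(2\theta)\}$\\
$\overline\beta_{S,\lambda}$ with deterministic $\lambda$ and fixed $m$ & $r(1)^{2\theta/m}$\\
\bottomrule
\end{tabular}
\end{center}
Thus additional smoothness eventually stops helping, and every kernel with $q\le2/3$ has the same mini-max exponent as the Gaussian kernel. Misspecification has two further effects. Not knowing the covariance can cost an exponential factor, and so can choosing $\lambda$ before seeing the data. We remove the second loss with a one-parameter family of data-driven penalties. Every estimator is matched or beaten, on the exponential scale and for all $\kappa$ at once, by a member of this family.

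Section~\ref{sec:prelim} introduces notation and the leverage scores used in the analysis. Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:disc} discusses them and compares them with earlier work. The proofs are in Section~\ref{sec:proofs} and the Appendix.

\section{Preliminaries}\label{sec:prelim}

Unmarked norms and inner products are those of $\cL^2(\cT)$ or of Euclidean space, and $A\preceq B$ means that $B-A$ is nonnegative. The kernel $K$ is square integrable and $\mathcal H_K$ is dense in $\cL^2(\cT)$. Its integral operator $L_K$ has an orthonormal eigenbasis $\{e_k\}$ with eigenvalues $\rho_1\ge\rho_2\ge\dots>0$. We normalize $\rho_1=1$, which changes the risks below only by constant factors.

We assume $\EE X=0$ and $\EE\|X\|^2\le1$, and write $L_C$ for the covariance operator of $X$. Set
\[
Z=L_K^{1/2}X,\qquad T=\EE[Z\otimes Z]=L_K^{1/2}L_CL_K^{1/2},\qquad T_*=L_C^{1/2}L_KL_C^{1/2}.
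\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $T$, with eigenvectors $\phi_k$. The scores $\xi_k=\mu_k^{-1/2}\langle Z,\phi_k\rangle$ are orthonormal random variables. Ky Fan's principle gives
\begin{equation}\label{tail}
\sum_{k\ge d}\mu_k\le\sum_{k\ge d}\langle Te_k,e_k\rangle\le\rho_d\tr L_C\le\rho_d,\qquad d\ge1.
\end{equation}
The estimator \eqref{rls} equals $L_K^{1/2}\hat f_\lambda$, where $\hat f_\lambda$ minimizes
\[
\mathcal J_\lambda(f)=\frac1N\sum_{i=1}^N\big(Y_i-\langle Z_i,f\rangle\big)^2+\lambda\|f\|^2 .
\]

For $0\le t\le N$ let $\Sigma_t=\sum_{i\le t}Z_i\otimes Z_i$. For $u>0$, define the sequential leverage score and its population version by
\[
\ell_t(u)=\langle(\Sigma_{t-1}+uI)^{-1}Z_t,Z_t\rangle,\qquad \bar\ell_t(u)=\tr\big(T(\Sigma_t+uI)^{-1}\big).
\]
Both are continuous and nonincreasing in $u$, and we define them at $u=0$ by monotone limits. The conditional mean of $\ell_t(u)$ given the earlier observations is $\bar\ell_{t-1}(u)$. If $\mathbb K_t=(\langle Z_i,Z_j\rangle)_{i,j\le t}$ is the kernel matrix, then
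\[
1+\ell_t(u)=\det(I+\mathbb K_t/u)\big/\det(I+\mathbb K_{t-1}/u),
\]
so $\ell_t$ is computable from the data. For $\Lambda\ge1$ put
\[
U_t(\Lambda)=\sup\{u>0:\bar\ell_t(u)\ge\Lambda\},\qquad\sup\emptyset=0 .
\]
This measures the variance of $Z$ in directions that the first $t$ observations have not explored.

\begin{proposition}\label{prop:U}
The variable $U=U_t(\Lambda)$ lies in $[0,1]$, is nonincreasing in $t$ and in $\Lambda$, and does not decrease when an observation is deleted. It satisfies $\bar\ell_t(U)\le\Lambda$, with equality if $U>0$. Moreover,
\begin{equation}\label{Tbound}
T\preceq\Lambda(1+U/u)(\Sigma_t+uI)\qquad\text{for all }u>0.
\end{equation}
\end{proposition}
\begin{proof}
The first assertions follow from $\bar\ell_t(u)\le1/u$, continuity, and the fact that inversion reverses $\preceq$. If $u>U$, then $\bar\ell_t(u)\le\Lambda$. If $u\le U$, then $(\Sigma_t+uI)^{-1}\preceq(U/u)(\Sigma_t+UI)^{-1}$, so $\bar\ell_t(u)\le\Lambda U/u$. Bounding the operator norm by the trace gives $T\preceq\bar\ell_t(u)(\Sigma_t+uI)$.
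\end{proof}

Throughout, $F(h,p,x)=\PP(\mathrm{Bin}(h,p)\le x)$. A term $o(N)$ in an exponent may depend on $K$ and on fixed parameters such as $\theta$ and $\kappa$. It never depends on the distribution, on $t$, on $m$ or on $\lambda$.

\section{Main Results}\label{sec:main}

\subsection{Mini-max Lower Bounds}

The first two conditions are Assumptions~1 and~3 of \cite{LS}, with the radius fixed at one.

\begin{assumption}[regularity of the slope]\label{a:source}
For some $0<\theta\le1/2$, we have $L_C^{1/2}\beta_0=T_*^\theta\gamma_0$ with $\|\gamma_0\|\le1$.
\end{assumption}

The eigenvectors of $T_*$ with positive eigenvalues are $\mu_k^{-1/2}L_C^{1/2}L_K^{1/2}\phi_k$. The isometry $L_C^{1/2}\beta\mapsto\langle X,\beta\rangle$ sends them to the scores. Hence Assumption~\ref{a:source} is equivalent to
\begin{equation}\label{source}
Y=\sum_k\mu_k^\theta a_k\xi_k\qquad\text{with}\qquad\sum_ka_k^2\le1 .
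\end{equation}

\begin{assumption}[bounded kurtosis]\label{a:kurt}
For some $\kappa\ge3$ and all $f\in\cL^2(\cT)$,
\[
\EE\langle X,f\rangle^4\le\kappa\big(\EE\langle X,f\rangle^2\big)^2 .
\]
\end{assumption}

Little is lost by taking $\kappa\ge3$, since \eqref{sphere} below shows that $\kappa<3$ forces $T$ to have bounded rank. Let $\cP_{\theta,\kappa}$ be the set of laws of $(X,Y)$ in model \eqref{model} that satisfy $\EE X=0$, $\EE\|X\|^2\le1$ and both assumptions. Define
\[
\fM_N=\inf_{\hat\beta}\sup_{P\in\cP_{\theta,\kappa}}\EE\,\cE(\hat\beta),
\]
where the infimum is over all estimators with values in $\cL^2(\cT)$. Let $\fM_N^\circ\le\fM_N$ be the same quantity when the estimator is also given $L_C$.

\begin{assumption}[geometric decay]\label{a:geo}
The limit $q=\lim_k\rho_k^{1/k}$ exists and lies in $[0,1)$.
\end{assumption}

Poisson kernels on the circle realize every $q\in(0,1)$. The Gaussian kernel on a bounded interval has $q=0$ \cite{LR}.

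\begin{theorem}[mini-max lower bounds]\label{t:lower}
For every kernel and every $N\ge1$,
\begin{equation}\label{low1}
\fM_N\ge\tfrac14(\rho_2/9)^{2\theta}\,\omega^{2\theta N}.
\end{equation}
Under Assumption~\ref{a:geo}, we also have $\fM_N^\circ\ge e^{-o(N)}r(2\theta)^N$.
\end{theorem}

\subsection{Upper Bounds with a Data-driven Penalty}

Let $j_N=\lceil N^{2/3}\rceil$ and
\[
\hat U_t=\sup\{u>0:\ell_t(u)\ge e^{2j_N}\},\qquad 1\le t\le N .
\]
Given a discount factor $w\in(0,1]$, let $\hat\lambda_w$ be the $j_N$-th largest of the numbers $w^{N-t}\hat U_t$, clipped to the interval $[w^N,1]$. The penalty is therefore large when recent observations still reveal new directions of large variance.

\begin{theorem}[upper bounds]\label{t:upper}
Under Assumption~\ref{a:geo}, for every $w\in(0,1]$,
\begin{equation}\label{up}
\sup_{P\in\cP_{\theta,\kappa}}\EE\,\cE(\hat\beta_{S,\hat\lambda_w})\le e^{o(N)}\max\{w^{2\theta},\,w^{2\theta-1}\omega,\,r(2\theta)\}^N .
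\end{equation}
Moreover, $\fM_N^\circ\le e^{o(N)}r(2\theta)^N$.
\end{theorem}

Taking $w=\omega$ and comparing with Theorem~\ref{t:lower} gives the exact exponents.

\begin{corollary}\label{c:exact}
Under Assumption~\ref{a:geo},
\[
\lim_{N\to\infty}\fM_N^{1/N}=\max\{\omega^{2\theta},r(2\theta)\},\qquad\lim_{N\to\infty}(\fM_N^\circ)^{1/N}=r(2\theta).
\]
The estimator $\hat\beta_{S,\hat\lambda_\omega}$ attains the first limit for all $\theta\in(0,1/2]$ simultaneously.
\end{corollary}

The choice $w=\omega$ uses $\kappa$. The next result shows that \eqref{up} describes every compromise available when $\kappa$ is unknown.

\begin{theorem}[completeness of the family]\label{t:complete}
Fix $\theta$ and let Assumption~\ref{a:geo} hold. For every sequence of estimators $\hat\beta_N$ there is $w\in(0,1]$ such that, for all $\kappa\ge3$,
\[
\limsup_{N\to\infty}\Big(\sup_{P\in\cP_{\theta,\kappa}}\EE\,\cE(\hat\beta_N)\Big)^{1/N}\ge\max\{w^{2\theta},\,w^{2\theta-1}\omega,\,r(2\theta)\}.
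\]
Here $\omega$ and $r$ depend on $\kappa$ through \eqref{r}, and $w$ does not.
\end{theorem}

Suppose $\theta<1/2$. An estimator that converges exponentially on $\cP_{\theta,3}$ has $w<1$. Its worst-case risk then \emph{diverges} exponentially on $\cP_{\theta,\kappa}$ once $1-1/\kappa>w^{1-2\theta}$. When $q=0$, optimality forces $w=\omega$, so no estimator attains the mini-max exponent for two values of $\kappa$.

\subsection{Divide-and-Conquer Estimators}

For $m$ blocks of size $n$ and a deterministic penalty, as in \cite{LS}, define
\[
\fD_{n,m}=\inf_{\lambda>0}\sup_{P\in\cP_{\theta,\kappa}}\EE\,\cE(\overline\beta_{S,\lambda}).
\]

\begin{theorem}[exponent of averaging]\label{t:dc}
Under Assumption~\ref{a:geo}, as $n\to\infty$ and uniformly in $m\ge1$,
\[
\log\fD_{n,m}=2\theta\log\Delta+o(n),\qquad\text{where}\quad\Delta=\frac{r(1)^n}{m}+r(1/2)^{2n}.
\]
The choice $\lambda=\Delta$ attains this exponent.
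\end{theorem}

Note that $r(1)^2\le r(1/2)^2\le r(1)$. If $\log m=o(n)$, the average therefore has the exponent of a single block. No number of blocks can do more than double that exponent.

\subsection{General Kernels and Convergence in Probability}

Our last result needs no decay assumption. It says that, in the worst case, $N$ noiseless observations typically determine $3N/\kappa$ coordinates.

\begin{theorem}[general kernels]\label{t:general}
Let $0<\alpha<1$ and $d_\pm=\lceil(1\pm\alpha)3N/\kappa\rceil$. There are $A,c>0$, depending only on $\alpha$ and $\kappa$, such that with $\lambda=\rho_{d_-}$,
\[
\sup_{P\in\cP_{\theta,\kappa}}\PP\big\{\cE(\hat\beta_{S,\lambda})>N^A\rho_{d_-}^{2\theta}\big\}\to0,\qquad
\inf_{\hat\beta}\sup_{P\in\cP_{\theta,\kappa}}\PP\big\{\cE(\hat\beta)\ge N^{-2}\rho_{d_+}^{2\theta}\big\}\to1 .
\]
Also, $\fM_N\le\fD_{N,1}\le N^A(\rho_{d_-}+e^{-cN})^{2\theta}$ for large $N$.
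\end{theorem}

Letting $\alpha\downarrow0$ gives the exponent for the stretched-exponential decay that arises with analytic kernels in several variables.

\begin{corollary}
If $\log(1/\rho_k)\sim ak^b$ with $a>0$ and $0<b<1$, then $\log\fM_N\sim-2\theta a(3N/\kappa)^b$.
\end{corollary}

\section{Discussions and Comparisons}\label{sec:disc}

\subsection{Discussions on the Exponents}

The two branches of $r$ correspond to two ways in which a sample can be uninformative. A single score of kurtosis $\kappa$ can vanish with probability $1-1/\kappa$, so the whole sample misses it with probability $\omega^N$. A large group of scores can vanish together with probability at most about $1-3/\kappa$. The number $B$ of informative observations is then $\mathrm{Bin}(N,3/\kappa)$, and the second branch is $(\EE q^{sB})^{1/N}$.

Misspecification enters because fitting a direction of variance $\nu$ can require a coefficient of size $\nu^{\theta-1/2}$. If the sample has missed a direction of large variance that is not orthogonal to the fitted one, this coefficient causes an error of order $\nu^{2\theta-1}$. Declining to fit costs $\nu^{2\theta}$. The two risks balance at $\nu=\omega^N$, which explains \eqref{low1}. An estimator that knows $L_C$ can see what was missed and avoids this choice.

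By Jensen's inequality,
\[
r(2\theta)\le\max\{\omega^{2\theta},r(2\theta)\}\le r(1)^{2\theta},
\]
with equalities at $\theta=1/2$. Let $\theta<1/2$ and $\kappa>3$. The first inequality is strict for $q\le2/3$, and by continuity slightly beyond. The second is strict exactly when $q>2/3$. Both are therefore strict on an interval to the right of $2/3$. For the Gaussian kernel, knowing the covariance multiplies the exponent by $1/(2\theta)$.

Every distribution used in our lower bounds has scores bounded by $3\sqrt\kappa$ in a suitable eigenbasis. Adding the bounded-score Assumption~5 of \cite{LS}, with a constant at least this large, changes none of the results.

\subsection{Comparisons with Relevant Results}

The closest result is Theorem~5 of \cite{LS}. Its proof requires the effective dimension to be $o(\sqrt N/m)$. When $\mu_k$ decays geometrically, this limits the argument to errors $\exp(-o(\sqrt N/m))$. Later results on spectral regularization for functional data \cite{GSS} concern noisy responses and polynomial rates. The bounds on the number of blocks in \cite{ZDW,LSC} also concern noisy responses.

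Polynomial rates in noiseless regression are studied in \cite{JCO,BBG,SW}. For noiseless kernel ridge regression with geometric eigenvalues, Long, Peng and Wu \cite{LPW} obtain errors $e^{-\tilde\Omega(N)}$, together with the lower bound $\mu_{N+1}^{2\theta}$. For Gaussian measurements of a known ellipsoid with geometrically decaying axes, Hinrichs, Krieg, Novak, Prochno and Ullrich \cite{HKNPU} show that random measurements are optimal up to a polynomial factor. Their rate corresponds to the second branch of $r(2\theta)$ at $\kappa=3$. Lower-tail bounds for sample covariances \cite{KM,Ol,Mo} apply under weak moment or small-ball conditions when $N$ is a sufficiently large multiple of the dimension, but their constants do not identify an exponent. We are not aware of an earlier exact exponent over a moment class, or of the separations in the table above.

Several of our tools are classical. Averaging fourth moments over a sphere is the argument behind the Welch bounds \cite{We}. The use of the Paley--Zygmund inequality comes from the small-ball method \cite{KM}. Sequential leverage scores and their log-determinant potential appear in \cite{LW,CMP}. The asymmetric comparison of risks behind \eqref{low1} and Theorem~\ref{t:complete} is in the spirit of \cite{BL}.

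\subsection{Scope of the Results}

Our bounds lose at least polynomial factors, so they add nothing for polynomially decaying eigenvalues. The separations concern expected risk and are caused by exponentially rare samples; Theorem~\ref{t:general} describes typical samples. As in the bounds of \cite{LS}, the slope is controlled only through $\|\gamma_0\|$. The slopes behind the separations are finite combinations of the $e_k$ with very large norm, which Assumption~\ref{a:source} permits when $\theta<1/2$. We do not determine the exponents under an additional bound on $\|\beta_0\|$.

\section{Convergence Analysis}\label{sec:proofs}

We first estimate $U_t$ and derive all the upper bounds. We then construct the distributions that give the lower bounds.

\subsection{Upper Bounds}

The four lemmas of this subsection use only \eqref{tail}, \eqref{source} and the kurtosis bound for linear functionals of $Z$.

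\begin{lemma}\label{l:sb}
Let $x\in\mathbb R^d$ satisfy $\EE xx^\top=I$ and $\EE\langle x,v\rangle^4\le\kappa$ for all unit vectors $v$. If $\Pi$ is an orthogonal projection of rank $l\ge1$, then
\[
\PP\big(\|\Pi x\|^2\ge1/N\big)\ge\frac{3l}{\kappa(l+2)}-\frac2N .
\]
\end{lemma}
\begin{proof}
The average of $\langle x,v\rangle^4$ over unit vectors $v$ in the range of $\Pi$ is $3\|\Pi x\|^4/(l(l+2))$. Therefore
\begin{equation}\label{sphere}
l^2=\big(\EE\|\Pi x\|^2\big)^2\le\EE\|\Pi x\|^4\le\kappa\,l(l+2)/3 .
\end{equation}
By the Paley--Zygmund inequality, $\|\Pi x\|^2\ge l/N$ with probability at least $(1-1/N)^2\,3l/(\kappa(l+2))$.
\end{proof}

The next lemma is the main step. It shows that all but a small fraction of the leading directions are learned at speed $3/\kappa$, and only the last few at speed $1/\kappa$.

\begin{lemma}\label{l:hit}
For $0<\eta<1/\kappa$ there is $A_\eta$ such that, for $N\ge A_\eta$, $\Lambda\ge N^{A_\eta}$, $1\le d\le N$ and $0\le t\le N$,
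\[
\PP\big(U_t(\Lambda)>N^2\rho_{d+1}\big)\le\sum_{h=0}^tF\Big(h,\frac3\kappa-\eta,(1+\eta)d\Big)\,F\Big(t-h,\frac1\kappa-\eta,\eta N\Big).
\]
\end{lemma}
\begin{proof}
Choose an integer $J\ge3$, and then take $N$ large, so that
\[
\frac2J+\frac4N\le\eta,\qquad\frac{J+2}{J-2}\le1+\eta,\qquad\frac{J(J^2+2)+N(J+3)}{J^2-2}\le\eta N .
\]
Put $\delta_1=N^{-J}$ and $\delta_2=N^{-J^2}$. Let $x_i$ be the vector of the first $\min\{d,\operatorname{rank}T\}$ scores of $Z_i$. Write $Z_i=Z_i'+Z_i''$ and $T=T'+T''$ for the corresponding head and tail. Call $i$ \emph{moderate} if $\|x_i\|^2\le N^2$ and $\|Z_i''\|^2\le N\rho_{d+1}$. By \eqref{tail} and Markov's inequality, this fails with probability at most $2/N$. Let $M_t$ be the sum of $x_ix_i^\top$ over moderate $i\le t$.

Suppose that $M_t\succeq\delta_2I$, and put $u=N^2\rho_{d+1}$. For every $f$,
\[
\delta_2\langle T'f,f\rangle\le\sum_{i\le t\text{ moderate}}\langle Z_i-Z_i'',f\rangle^2\le2\langle(\Sigma_t+uI)f,f\rangle .
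\]
Since $T'$ has rank at most $d$ and $\tr T''\le u$, we get $\bar\ell_t(u)\le2d/\delta_2+1<N^{J^2+2}$. Thus $U_t(\Lambda)\le u$ if $\Lambda\ge N^{J^2+2}$. It remains to bound the probability that $M_t$ has an eigenvalue below $\delta_2$.

Say that step $i$ has type 1 if $M_{i-1}$ has more than $J$ eigenvalues below $\delta_1$. Say that it has type 2 if it does not have type 1 and $M_{i-1}$ has an eigenvalue below $\delta_2$. Since $M_i$ increases, all steps of type 1 precede those of type 2. A step of type $g$ is a \emph{success} if $i$ is moderate and $\|\Pi x_i\|^2\ge1/N$, where $\Pi$ is the spectral projection of $M_{i-1}$ for $[0,\delta_g)$. By Lemma~\ref{l:sb}, the conditional probability of success is at least $3/\kappa-\eta$ for type 1 and at least $1/\kappa-\eta$ for type 2.

To bound the number of successes, define for $g=1,2$
\[
\Psi_g(M)=\log\det(N^2I+M)-\log\det(\delta_gI+M)\ge0 .
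\]
The matrix determinant lemma gives
\[
\Psi_g(M)-\Psi_g(M+xx^\top)=\log\frac{1+x^\top(\delta_gI+M)^{-1}x}{1+x^\top(N^2I+M)^{-1}x}\ge0 .
\]
At a success of type $g$, the numerator is at least $1/(2N\delta_g)$ and the denominator is at most $2$. As $N\ge4$, a success of type 1 lowers $\Psi_1$ by at least $(J-2)\log N$. A success of type 2 lowers $\Psi_2$ by at least $(J^2-2)\log N$.

Now $\Psi_1(0)\le d(J+2)\log N$, so there are at most $(1+\eta)d$ successes of type 1. Just before the first step of type 2, at most $J$ eigenvalues are below $\delta_1$. Each of them contributes at most $(J^2+2)\log N$ to $\Psi_2$. Each other eigenvalue contributes at most $\log(1+N^2/\delta_1)\le(J+3)\log N$. Hence there are at most $\eta N$ successes of type 2.

If $M_t$ has an eigenvalue below $\delta_2$, then for some $h$ the steps $1,\dots,h$ have type 1 and the steps $h+1,\dots,t$ have type 2. Apply Lemma~\ref{l:dom} of the Appendix to the second stretch conditionally on the first, and then to the first stretch. Summing over $h$ completes the proof.
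\end{proof}

\begin{lemma}\label{l:mom}
Under Assumption~\ref{a:geo}, for fixed $s>0$, all $\Lambda\ge e^{j_N}$ and all $0\le t\le N$,
\[
\EE\,U_t(\Lambda)^s\le e^{o(N)}r(s)^t .
\]
The same bound holds conditionally on any one observation $X_i$.
\end{lemma}
\begin{proof}
Fix $\bar q\in(q,1)$ and $\eta\in(0,1/\kappa)$. Then $\rho_d\le c_0\bar q^{\,d}$ for some $c_0$, and Lemma~\ref{l:hit} applies for large $N$. Since $U_t\le1\le N^2\rho_1$,
\[
\EE U_t^s\le N^{2s}\Big(\rho_{N+1}^s+\sum_{d=1}^N\rho_d^s\,\PP(U_t>N^2\rho_{d+1})\Big).
\]
Put $z=\bar q^{\,s/(1+\eta)}$ and $\bar r=\max\{1-(3/\kappa-\eta)(1-z),\ \omega+2\eta\}$. The exponential bound in Lemma~\ref{l:dom}, used with parameters $z$ and $\eta$ respectively, gives
\[
\rho_d^s\,F\Big(h,\frac3\kappa-\eta,(1+\eta)d\Big)\le c_0^s\,\bar r^{\,h},\qquad
F\Big(t-h,\frac1\kappa-\eta,\eta N\Big)\le\eta^{-\eta N}\bar r^{\,t-h}.
\]
Also $\rho_{N+1}^s\le c_0^sz^t\le c_0^s\bar r^{\,t}$. Hence
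\[
\EE U_t^s\le c_0^s\,N^{2s}(N+1)^2\,\eta^{-\eta N}\,\bar r^{\,t}.
\]
As $\eta\downarrow0$ and $\bar q\downarrow q$, we have $\eta^{-\eta}\to1$ and $\bar r\to r(s)\ge2/3$. This proves the first claim. For the second, delete observation $i$. This can only increase $U_t$, and it leaves at least $t-1$ observations independent of $X_i$.
\end{proof}

We now relate $U_N$ to the risk. Define
\[
f^\lambda=\sum_{\mu_k\ge\lambda}\mu_k^{\theta-1/2}a_k\phi_k,\qquad W_i(\lambda)=1+\lambda^{-2\theta}\big(Y_i-\langle Z_i,f^\lambda\rangle\big)^2 .
\]
By \eqref{source}, $\lambda\|f^\lambda\|^2\le\lambda^{2\theta}$, $\cE(L_K^{1/2}f^\lambda)\le\lambda^{2\theta}$ and $\EE W_i(\lambda)\le2$.

\begin{lemma}\label{l:rls}
For every sample, every $\Lambda\ge1$ and every $\lambda>0$,
\begin{equation}\label{path}
\cE(\hat\beta_{S,\lambda})\le4\Lambda\big(\lambda^{2\theta}+\lambda^{2\theta-1}U_N(\Lambda)\big)\sum_{i=1}^NW_i(\lambda).
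\end{equation}
For deterministic $\lambda$ and $0<s\le1$,
\begin{equation}\label{mean}
\EE\,\cE(\hat\beta_{S,\lambda})^s\le8N\Lambda\big(\lambda^{2\theta s}+\lambda^{(2\theta-1)s}\,\EE\,U_{N-1}(\Lambda)^s\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $v=f^\lambda-\hat f_\lambda$. Since $\hat f_\lambda$ minimizes the nonnegative quadratic $\mathcal J_\lambda$,
\[
\langle(\Sigma_N+N\lambda I)v,v\rangle=N\big(\mathcal J_\lambda(f^\lambda)-\mathcal J_\lambda(\hat f_\lambda)\big)\le\lambda^{2\theta}\sum_iW_i(\lambda).
\]
We have $\cE(\hat\beta_{S,\lambda})\le2\lambda^{2\theta}+2\langle Tv,v\rangle$, so \eqref{Tbound} with $u=\lambda$ gives \eqref{path}. For \eqref{mean}, use subadditivity of $y\mapsto y^s$. In the term containing $W_i$, bound $U_N$ by its value with observation $i$ deleted. That value is independent of $W_i$ and has the law of $U_{N-1}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:upper}.}
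Write $\hat\lambda=\hat\lambda_w$, $j=j_N$, $U_t^-=U_t(e^j)$ and $U_t^+=U_t(Ne^{2j})$. By \eqref{source} and the Cauchy--Schwarz inequality, for all $\lambda\ge w^N$,
\[
W_i(\lambda)\le W_i^*:=1+\sum_k\min\{1,(\mu_k/w^N)^{2\theta}\}\,\xi_{ik}^2 ,
\]
where $\xi_{ik}$ are the scores of $Z_i$. Since $\mu_k\le\rho_k$ and $q<1$, we have $\EE W_i^*=O(N)$. In view of \eqref{path}, it suffices to bound
\[
\EE_i\big[\hat\lambda^{2\theta}+\hat\lambda^{2\theta-1}U_N^+\big],\qquad\EE_i=\EE[\,\cdot\mid X_i],
\]
by the right side of \eqref{up}, uniformly in $i$ and $X_i$. Fix $i$ and let $\cF_t=\sigma(X_i,X_1,\dots,X_t)$. For $t\ne i$, the observation $X_t$ is independent of $\cF_{t-1}$.

\emph{The penalty is rarely too large.} Call $t\ne i$ exceptional if $\hat U_t>U_{t-1}^-$. This implies $\ell_t(U_{t-1}^-)\ge e^{2j}$, which has conditional probability at most $e^{-j}$ by Markov's inequality. The probability of at least $j-1$ exceptional indices is thus at most $(Ne^{-j})^{j-1}$, which is superexponentially small. If there are fewer, then one of the $j$ largest numbers $w^{N-t}\hat U_t$ has an index that is neither exceptional nor $i$. As $\hat\lambda\le1$, Lemma~\ref{l:mom} gives
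\[
\EE_i\hat\lambda^{2\theta}\le(Ne^{-j})^{j-1}+w^{2\theta N}+\sum_{t=1}^Nw^{2\theta(N-t)}\EE_i(U_{t-1}^-)^{2\theta}\le e^{o(N)}\max\{w^{2\theta},r(2\theta)\}^N .
\]

\emph{The penalty is rarely too small.} Call $t\ne i$ a detection if $\hat U_t\ge U_{t-1}^+$. This is automatic if $U_{t-1}^+=0$. Otherwise $\ell_t(U_{t-1}^+)$ has conditional mean $Ne^{2j}$. It is a sum of squares of linear functionals of $Z_t$, so by Minkowski's inequality its conditional second moment is at most $\kappa(Ne^{2j})^2$. The Paley--Zygmund inequality shows that a detection has conditional probability at least $p=(1-1/N)^2/\kappa$.

Let $G_h$ be the event that $(h,N]$ contains fewer than $j$ detections. Apply Lemma~\ref{l:dom} with $z=1/N$, setting the indicator of step $i$ equal to one. This gives
\begin{equation}\label{nodetect}
\PP(G_h\mid\cF_h)\le F(N-h,p,j)\le N^j(\omega+3/N)^{N-h}\le e^{o(N)}\omega^{N-h}.
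\end{equation}
Let $H$ be the time of the $j$-th detection counted backwards from $N$, with $H=0$ if there are fewer than $j$. Then $G_H$ occurs. Every detection $t\ge H$ satisfies $w^{N-t}\hat U_t\ge w^{N-H}U_N^+$. Since $U_N^+\le1$ and $\hat\lambda\ge w^N$, in all cases $\hat\lambda\ge w^{N-H}U_N^+$. Therefore
\[
\hat\lambda^{2\theta-1}U_N^+\le\sum_{h=0}^Nw^{(2\theta-1)(N-h)}(U_h^+)^{2\theta}\,\mathbf 1_{G_h}.
\]
By \eqref{nodetect} and Lemma~\ref{l:mom}, the $\EE_i$-expectation of this sum is at most $e^{o(N)}\max\{w^{2\theta-1}\omega,r(2\theta)\}^N$. This proves \eqref{up}.

\emph{Known covariance.} Put $c_\theta=\sum_k\rho_k^{2\theta}$. Knowing $L_C$, we can transform each observation into
\[
\tilde Z=c_\theta^{-1/2}\sum_k\mu_k^\theta\xi_k\phi_k,\qquad\tilde Y=c_\theta^{-1/2}Y .
\]
This pair satisfies \eqref{source} with exponent $1/2$, and it satisfies the kurtosis bound by Fatou's lemma. It also satisfies \eqref{tail} with $\tilde\rho_d=c_\theta^{-1}\sum_{k\ge d}\rho_k^{2\theta}$, for which $\tilde\rho_1=1$ and $\tilde\rho_d^{1/d}\to q^{2\theta}$. Apply RLS to the transformed data with $\lambda=e^{-N}$. By \eqref{mean} and Lemma~\ref{l:mom}, this yields a predictor $\sum_k\hat b_k\xi_k$ of $Y$ with expected risk at most $e^{o(N)}r(2\theta)^N$. Discarding the terms with $k>N^2$ adds at most $\rho_{N^2}^{2\theta}$ to the risk, and the result has the form $\langle X,\hat\beta\rangle$ with $\hat\beta\in\mathcal H_K$.
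\qed

\medskip
\noindent{\bf Proof of the upper bound in Theorem \ref{t:dc}.}
The local errors $L_C^{1/2}(\hat\beta_{S_j,\lambda}-\beta_0)$ are independent and identically distributed. Hence
\[
\EE\,\cE(\overline\beta_{S,\lambda})\le\frac1m\EE\,\cE(\hat\beta_{S_1,\lambda})+\big(\EE\,\cE(\hat\beta_{S_1,\lambda})^{1/2}\big)^2 .
\]
Use \eqref{mean} and Lemma~\ref{l:mom} with sample size $n$, $\Lambda=e^{j_n}$ and $s\in\{1,1/2\}$. The right side is at most $e^{o(n)}(\lambda^{2\theta}+\lambda^{2\theta-1}\Delta)$. Take $\lambda=\Delta$.
\qed

\medskip
\noindent{\bf Proof of the upper bounds in Theorem \ref{t:general}.}
Choose $\eta$ so small that
\[
(1+\eta)(1-\alpha)\frac3\kappa<\Big(1-\frac\alpha2\Big)\Big(\frac3\kappa-\eta\Big),\qquad\eta<\frac\alpha2\Big(\frac1\kappa-\eta\Big).
\]
Apply Lemma~\ref{l:hit} with $t=N-1$, $d=d_-$ and $\Lambda=N^{A_\eta}$. By Hoeffding's inequality, the first binomial factor is exponentially small when $h\ge(1-\alpha/2)N$, and the second is exponentially small otherwise. Thus $\PP(U_{N-1}>N^2\rho_{d_-})\le e^{-cN}$ for large $N$. The bound in probability follows from \eqref{path}, because $U_N\le U_{N-1}$ and $\PP(\sum_iW_i>N^2)\le2/N$. The bound in expectation follows from \eqref{mean} with $s=1$ and $\lambda=\rho_{d_-}+e^{-cN}$.
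\qed

\subsection{Lower Bounds}

We specify each example through a vector $Z$ in the span of finitely many $e_k$, and set $X=L_K^{-1/2}Z$. If only $e_1,\dots,e_d$ occur, then $\EE\|X\|^2\le\EE\|Z\|^2/\rho_d$. An arbitrary estimator is described by its coordinates $\hat f_k=\rho_k^{-1/2}\langle\hat\beta,e_k\rangle$. By \eqref{source}, a response $Y=\langle Z,f\rangle$ satisfies Assumption~\ref{a:source} whenever
\begin{equation}\label{check}
\EE Y^2\le(\text{smallest positive eigenvalue of }T)^{2\theta}.
\end{equation}
Below, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, and $\chi$ is an independent Bernoulli variable. For $v\in\mathbb R^d$,
\begin{equation}\label{rad}
\EE\Big(\sum_kv_k\varepsilon_k\Big)^4=3\|v\|^4-2\sum_kv_k^4\le\Big(3-\frac2d\Big)\|v\|^4 .
\end{equation}
For a sample size $n$ and $1\le d\le n$, define
\begin{equation}\label{pd}
p_d=\frac{3-2/d+1/n}{\kappa}\in(0,1),\qquad\pi_d=\PP\big(\mathrm{Bin}(n,p_d)<d\big).
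\end{equation}

\noindent{\bf Proof of Theorem \ref{t:lower}.}
Let $b=\rho_2/3$, $0<\nu\le b$ and $\PP(\chi=1)=1/\kappa$. Consider three laws, all with $Y=(\nu/3)^\theta\varepsilon_1$:
\[
P_0:\ Z=\sqrt\nu\,\varepsilon_1e_1,\qquad
P_\pm:\ Z=\sqrt\nu\,\varepsilon_1e_1+\sqrt{b\kappa}\,\chi\varepsilon_2(e_1\pm e_2).
\]
Under $P_\pm$ the response is a multiple of $\langle Z,e_1\mp e_2\rangle$. The covariance of $Z$ on the plane has determinant $\nu b$ and trace at most $3b$. Hence $\EE\|X\|^2\le1$, the smaller eigenvalue is at least $\nu/3$, and \eqref{check} holds. Also,
\[
\EE(x\varepsilon_1+y\sqrt\kappa\,\chi\varepsilon_2)^4=x^4+6x^2y^2+\kappa y^4\le\kappa(x^2+y^2)^2 .
\]
Thus $P_\pm\in\cP_{\theta,\kappa}$, and clearly $P_0\in\cP_{\theta,3}$.

The loss under $P_\pm$ is at least $b(\hat f_1\pm\hat f_2)^2$. Since $P_\pm^{\otimes N}\ge\omega^NP_0^{\otimes N}$ as measures, averaging over the two signs gives
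\begin{equation}\label{three}
\EE_0\,\cE(\hat\beta)=\EE_0\big(\sqrt\nu\,\hat f_1-(\nu/3)^\theta\big)^2,\qquad
\max_\pm\EE_\pm\,\cE(\hat\beta)\ge b\,\omega^N\,\EE_0\hat f_1^2 .
\end{equation}
Take $\nu=b\omega^N$. As $(x-y)^2+x^2\ge y^2/2$, one of these two risks is at least $(\nu/3)^{2\theta}/4$. This proves \eqref{low1}.

For known covariance, let $\PP(\chi=1)=p$ and $\mu=\rho_d/d$. For a unit vector $a\in\mathbb R^d$, take
\begin{equation}\label{block}
Z=\sqrt{\mu/p}\;\chi\sum_{k=1}^d\varepsilon_ke_k,\qquad Y=\mu^{\theta-1/2}\sum_{k=1}^da_k\langle Z,e_k\rangle .
\end{equation}
By \eqref{check} and \eqref{rad}, this law is in $\cP_{\theta,\kappa}$ if $p\ge(3-2/d)/\kappa$. The law of $X$ does not depend on $a$. The loss equals $\mu^{2\theta}\|\hat a-a\|^2$, where $\hat a_k=\mu^{1/2-\theta}\hat f_k$.

Draw $a$ uniformly from the unit sphere, and let $B=\sum_i\chi_i$. If $B<d$, choose from the design a unit vector $v\in\mathbb R^d$ orthogonal to all $Z_i$. Reflecting $a$ along $v$ preserves both the prior and the data. The Bayes risk given the design is therefore at least $\mu^{2\theta}\EE\langle a,v\rangle^2=\mu^{2\theta}/d$. With $n=N$ and $p=p_d$, we obtain
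\[
\fM_N^\circ\ge N^{-2}\max_{d\le N}\rho_d^{2\theta}\pi_d .
\]
Lemma~\ref{l:bin} of the Appendix completes the proof.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:complete}.}
Denote the upper limit in the statement by $E_\kappa$. It is nondecreasing in $\kappa$, and Theorem~\ref{t:lower} gives $E_\kappa\ge r(2\theta)>0$. If $E_3\ge1$, take $w=1$. Otherwise define $w\in(0,1)$ by $w^{2\theta}=E_3$. It remains to show that $E_\kappa\ge w^{2\theta-1}\omega$.

Fix $v\in(w,1)$ and use \eqref{three} with $\nu=bv^N$. Since $P_0\in\cP_{\theta,3}$, the risk under $P_0$ is $o(\nu^{2\theta})$. Hence $\nu\EE_0\hat f_1^2\ge(\nu/3)^{2\theta}/4$ for large $N$. The second inequality in \eqref{three} now gives $E_\kappa\ge v^{2\theta-1}\omega$. Let $v\downarrow w$.
\qed

\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{t:dc}.}
Fix $\lambda>0$, and let $R_\lambda$ be the worst-case risk of $\overline\beta_{S,\lambda}$. First take $Z=\sqrt\nu\,\varepsilon_1e_1$ and $Y=\nu^\theta\varepsilon_1$ with $\nu=\min\{\lambda,1\}$. Every local estimator shrinks the slope by the factor $\nu/(\nu+\lambda)\le1/2$, so
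\begin{equation}\label{shrink}
R_\lambda\ge\tfrac14\min\{\lambda,1\}^{2\theta}.
\end{equation}

Next fix $1\le d\le n$, and put $\mu=\rho_{d+1}/(2d)$ and $\tau=1/(24\kappa n)$. Suppose that $\lambda\le\tau^2\mu$. With $\PP(\chi=1)=p_d$, define
\[
Z=\sqrt\lambda\,\varepsilon_1\big(e_1+(1-\chi)e_2\big)+\sqrt{\mu/p_d}\;\chi\sum_{k=2}^{d+1}\varepsilon_ke_k,\qquad
Y=(\lambda/4)^\theta\varepsilon_1=c_\lambda\langle Z,e_1\rangle ,
\]
where $c_\lambda=4^{-\theta}\lambda^{\theta-1/2}$. We will show that RLS puts weight on $e_2$, although the true coefficient there is zero.

\emph{Membership in the class.} We have $\EE\|X\|^2\le(2\lambda+d\mu)/\rho_{d+1}\le1$. Write $\langle Z,f\rangle=V_0+V_1$ with $V_1=\sqrt\lambda\,\varepsilon_1(1-\chi)f_2$. Put $x=\mu\sum_{k=2}^{d+1}f_k^2$, and normalize $f$ so that $\EE V_0^2=\lambda f_1^2+x=1$. Then $|V_1|\le\tau$. Since $(3-2/d)/p_d\le\kappa-1/n$, inequality \eqref{rad} gives
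\[
\EE V_0^4\le\Big(\kappa-\frac1n\Big)x^2+6x(1-x)+(1-x)^2\le\kappa-\frac1{2n}.
\]
The kurtosis of $V_0+V_1$ is therefore at most
\[
\Big(\kappa-\frac1{2n}\Big)\Big(\frac{1+\tau}{1-\tau}\Big)^4\le\kappa\exp\Big(12\tau-\frac1{2\kappa n}\Big)=\kappa .
\]
Without the normalization, the same decomposition gives
\[
\EE\langle Z,f\rangle^2\ge\tfrac14\Big(\lambda f_1^2+\mu\sum_{k=2}^{d+1}f_k^2\Big).
\]
So the positive eigenvalues of $T$ are at least $\lambda/4$, and \eqref{check} holds. The display also shows that the loss of any estimator is at least $\mu\hat f_2^2/4$.

\emph{One local estimator.} Let $z_k\in\mathbb R^n$ collect the $k$-th coordinates of the observations in one block. Put
\[
Q=\Big(n\lambda I+\sum_{k=3}^{d+1}z_kz_k^\top\Big)^{-1},\qquad g_{kl}=z_k^\top Qz_l,\qquad D=(1+g_{11})(1+g_{22}).
\]
After minimizing over $f_3,\dots,f_{d+1}$, the RLS objective is proportional to $y^\top Qy+f_1^2+f_2^2$, where $y=(c_\lambda-f_1)z_1-f_2z_2$. Its normal equations give
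\[
\hat f_2=c_\lambda\psi(g_{12}),\qquad\psi(t)=\frac{t}{D-t^2},\qquad|g_{12}|<\sqrt D .
\]
Condition on $\chi_1,\dots,\chi_n$, and put $B=\sum_i\chi_i$ and $s_0=(n-B)/n$. Let $z$ agree with $z_2$ on the rows with $\chi_i=1$ and vanish on the others. On those other rows $z_2=z_1$, and $Q$ is block diagonal and acts there as $(n\lambda)^{-1}I$. Hence
\[
g_{11}\le1,\qquad g_{22}=z^\top Qz+s_0,\qquad g_{12}=\zeta+s_0,\quad\text{where }\zeta=z_1^\top Qz .
\]
Replacing $z$ by $-z$ preserves the conditional law and $D$, and changes the sign of $\zeta$. The function $\psi$ is odd, and $\psi'\ge1/D$ on $(-\sqrt D,\sqrt D)$. Therefore
\[
\frac{\psi(s_0+\zeta)+\psi(s_0-\zeta)}2\ge\frac{s_0}{D}\ge\frac{s_0}{4(1+z^\top Qz)} .
\]
Let $G$ be the matrix with columns $z,z_3,\dots,z_{d+1}$. By a Schur complement, $(1+z^\top Qz)^{-1}$ is the first diagonal entry of $(I+G^\top G/(n\lambda))^{-1}$. This matrix has trace at least $(d-B)_+$, because $G$ has rank at most $B$. The columns of $G$ are conditionally exchangeable, so
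\[
\EE[\hat f_2\mid\chi_1,\dots,\chi_n]\ge\frac{c_\lambda s_0(d-B)_+}{4d}\ge\frac{c_\lambda}{4n^2}\,\mathbf 1_{\{B<d\}} .
\]
It follows that $\EE\hat f_2\ge c_\lambda\pi_d/(4n^2)$ and $\EE\hat f_2^2\ge c_\lambda^2\pi_d/(16n^4)$.

\emph{Averaging.} The average of $m$ independent copies of $\hat f_2$ has second moment at least $\max\{\EE\hat f_2^2/m,(\EE\hat f_2)^2\}$. Put $\Gamma_d=\mu(\pi_d/m+\pi_d^2)$, so that $\Gamma_d\le2\mu\le1$. We have shown that
\[
R_\lambda\ge\frac{\lambda^{2\theta-1}\Gamma_d}{512\,n^4}\qquad\text{whenever }\lambda\le\tau^2\mu .
\]
Use this bound when $\lambda\le\tau^2\Gamma_d/2$, and use \eqref{shrink} otherwise. In both cases $R_\lambda\ge c\,n^{-4}\Gamma_d^{2\theta}$, with $c>0$ depending only on $\kappa$. Finally, Lemma~\ref{l:bin} with $s=1$ and $s=1/2$ gives $\max_d\Gamma_d\ge e^{-o(n)}\Delta$, uniformly in $m$.
\qed

\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{t:general}.}
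Use \eqref{block} with $p=3/\kappa$, $d=d_+\le2N$ and $a$ uniform on the unit sphere. With probability tending to one, the orthogonal complement of the observed vectors in $\mathbb R^d$ has dimension $l\ge\alpha N/\kappa$. Let $a^\perp$ be the projection of $a$ on this complement. Given the design, $\|a^\perp\|^2$ has mean $l/d\ge\alpha/(2\kappa)$ and variance $O(1/d)$. It therefore exceeds $4/N$ with probability tending to one.

Given the data, $a^\perp$ is uniform on a centered sphere in the complement. The projection of $\hat a$ on the complement lies on a line determined by the data. The squared component of $a^\perp$ along that line has mean $\|a^\perp\|^2/l$. Hence $\|\hat a-a\|^2\ge\|a^\perp\|^2/2$ with conditional probability at least $1-2/l$. Thus, with probability tending to one uniformly over estimators, the loss is at least $(\rho_d/d)^{2\theta}\cdot2/N\ge N^{-2}\rho_d^{2\theta}$.
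\qed

\appendix
\section*{Appendix}

We record two elementary facts about binomial probabilities.

\begin{lemma}\label{l:dom}
Let $I_1,\dots,I_h$ be indicators adapted to a filtration $(\cF_i)$. Suppose that $\PP(I_i=1\mid\cF_{i-1})\ge p$ on an event $E_i\in\cF_{i-1}$, for each $i$. Then, for $0<z\le1$,
\[
\PP\Big(E_1\cap\dots\cap E_h\cap\Big\{\sum_iI_i\le x\Big\}\,\Big|\,\cF_0\Big)\le F(h,p,x)\le z^{-x}(1-p+pz)^h .
\]
\end{lemma}
\begin{proof}
Redefining $I_i=1$ off $E_i$, we may assume that every $E_i$ is certain. By induction on $h$, the probability is at most
\[
\EE[F(h-1,p,x-I_1)\mid\cF_0]\le pF(h-1,p,x-1)+(1-p)F(h-1,p,x)=F(h,p,x).
\]
The second inequality of the lemma is Markov's inequality for $z^{\mathrm{Bin}(h,p)}$.
\end{proof}

\begin{lemma}\label{l:bin}
Under Assumption~\ref{a:geo}, for fixed $s>0$ and $\pi_d$ as in \eqref{pd},
\[
\max_{1\le d\le n}\rho_{d+1}^s\pi_d\ge e^{-o(n)}r(s)^n .
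\]
\end{lemma}
\begin{proof}
We have $\pi_1=(\omega-1/(\kappa n))^n\ge\omega^n/2$, which gives the first branch of $r(s)$. If $q=0$, then $r(s)=\omega$ and we are done. If $q>0$, then $\rho_{d+1}\ge e^{-o(n)}q^{d-1}$ uniformly in $d\le n$. Let $B\sim\mathrm{Bin}(n,3/\kappa)$. Since $p_d\le3/\kappa$, we have $\pi_d\ge\PP(B=d-1)$. Since $p_n\le1-1/(3n)$, we also have $\pi_n\ge1/4$. Therefore
\[
\Big(1-\frac3\kappa(1-q^s)\Big)^n=\EE q^{sB}\le\sum_{d=1}^nq^{s(d-1)}\pi_d+q^{sn}\le(n+4)\max_{d\le n}q^{s(d-1)}\pi_d ,
\]
which gives the second branch.
\end{proof}

\end{document}
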